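# Sampling Partition-Constrained and Tempered DPPs in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study determinantal point processes (DPPs) with partition constraints and an inverse temperature. Their normalizing constants are #P-hard in general, and Markov chain samplers for them pay for a determinant ratio at every exchange of two elements. We show that, for kernels of bounded condition number, an entire sample costs only polylogarithmically many products of the kernel with a vector, plus nearly linear additional work. This holds for DPPs under arbitrarily many partition constraints with arbitrary quotas, for products of two DPPs, and for tempered DPPs and $k$-DPPs with exponent in $[0,1]$. The sampler is a Gibbs chain that resolves many exchanges at once, using auxiliary Gaussian fields in place of determinants. The same analysis shows that the ordinary Gibbs exchange sampler for these models mixes in $kN^{o(1)}$ steps, where $k$ is the sample size and $N$ is the size of the ground set.

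## 1 Introduction

Determinants are a standard model of diversity in subset selection [15]. Applications often add a quota for each of many groups, or a parameter that controls the strength of repulsion. Let $V=[N]$ be partitioned into parts $P_1,\dots,P_m$ of sizes $n_a$, with quotas $k_a$ summing to $k$. For a real positive definite kernel $L$, the resulting distribution is

$$\pi(S)\propto \det(L_S)^\beta\,\mathbf 1[S\in\mathcal C],\qquad \mathcal C=\{S\subseteq V:|S\cap P_a|=k_a\text{ for all }a\}.\tag{1.1}$$

Li, Jegelka and Sra [16] analyzed a Gibbs exchange sampler for measures $\exp(\beta F(S))$ with a single part or with unit quotas. Their mixing bound contains a factor $\exp(2\beta\zeta_F)$, where $\zeta_F$ measures the nonlinearity of $F$, and they asked for classes of models that admit bounds without it. For $F(S)=\log\det L_S$ this factor can be exponential in $N$ even when $L$ is well conditioned. A direct sum of copies of one instance with $\zeta_F>0$ is an example.

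Fast mixing alone does not give a fast sampler. An exchange chain needs $\Omega(k)$ steps in general, and each step solves a linear system to evaluate a ratio of determinants. We address both costs. For well-conditioned kernels, we produce the whole sample at the price of polylogarithmically many matrix–vector products.

**Contributions.** Let $\kappa$ bound the condition number of $L$, and let $\varepsilon$ be the error in total variation.

- For $\beta=1$ and any partition constraints, we sample with $(\kappa\log(N/\varepsilon))^{O(\sqrt\kappa)}$ products (Theorem 4). For fixed $\kappa$, the running time is nearly linear in the number of nonzero entries of $L$, whether $L$ is sparse or dense. The same holds for a product of two DPPs (Corollary 5).
- For tempered DPPs and $k$-DPPs with $0\le\beta\le1$, we sample with $\mathrm{poly}(\kappa,\log(N/\varepsilon))$ products (Theorem 6).
- Both results come from one chain with simultaneous exchanges. It mixes rapidly under a covariance condition (Theorem 1). Its steps can be simulated with few products for every real $\beta$, with no assumption on mixing (Theorem 2).
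- For these models and fixed $\kappa$, the exchange sampler of [16] mixes in $k\exp(O(\sqrt{\log(N/\varepsilon)}))$ steps (Theorem 7).

**Related work.** Celis et al. [9] sample partition-constrained DPPs in polynomial time when the number of parts is constant. They also show that the general normalizing constant encodes mixed discriminants. This #P-hardness persists for $\kappa\le2$, by interpolating the polynomial $t\mapsto\sum_{S\in\mathcal C}\det(L+tI)_S$. Alimohammadi et al. [1] obtain rapidly mixing chains for constantly many parts. Barvinok [6] approximates mixed discriminants near the identity in quasi-polynomial time.

Recently, OpenAI [21] and Chen and Liu [12] gave approximation schemes for counting common bases of two matroids. The latter work covers matroid-constrained DPPs and products of two DPPs [20] in polynomial time. It needs no bound on $\kappa$. Our results assume such a bound and reduce the cost to nearly linear.

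Tempered DPPs were studied in [19]. For $\beta\in[0,1]$, local chains are known to mix in a nearly linear number of steps [3, 4, 11]. Each step needs determinant ratios, which can be computed iteratively [17]. To our knowledge, previously published samplers for partition-constrained or tempered DPPs need polynomially many products, or a matrix factorization, even for fixed $\kappa$.

Our proofs borrow several ideas. Representing a determinant by many Gaussian fields is Lüscher's multiboson method [18]. We analyze the resulting weakly coupled system as Bauerschmidt and Bodineau do [7]. The passage from a zero-free sector to entropy contraction follows [1, 2], and the comparison with an erasure channel follows [22]. Shattering a random block into small clusters is used for bounded-degree spin systems in [13]. Here the interactions are dense and of unbounded order, so the clusters remain coupled, and most of the work goes into handling that coupling.

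### 1.1 Background and Formal Setup

Scaling $L$ does not change (1.1), so we assume $I\preceq L\preceq\kappa I$ with $\kappa$ known. Throughout, $N\ge2$, $0<\varepsilon\le1/2$, and

$$b=\max\{1,|\beta|\},\qquad K=\kappa^b,\qquad \ell\ge\max\{8,\log(KN^2)\},$$

where the integer $\ell$ controls accuracy. Schur complements of principal submatrices of $L$ have spectrum in $[1,\kappa]$. Hence one exchange changes $\pi$ by a factor of at most $K$.

A *product* is an evaluation of $v\mapsto Lv$, and this is our only access to $L$. Other *operations* are counted in exact real arithmetic. Uniform random numbers, elementary functions, and the one-dimensional Gaussian distribution function and its inverse have unit cost.

For $h\in\mathbb R^V$, let $\pi_h(S)\propto\pi(S)\exp(\sum_{e\in S}h_e)$, with marginals $p_e$. For a positive integer $\gamma$, call $\pi$ *$\gamma$-independent* if

$$\operatorname{Cov}_{\pi_h}(\mathbf 1_S)\preceq\gamma\operatorname{diag}\big(p_e(1-p_e)\big)\quad\text{for all }h.\tag{1.2}$$

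This is spectral independence under all external fields.

We write $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. Let $f=d\nu/d\mu$, and let $W$ be a randomized observation of the state, with laws $\nu W$ and $\mu W$. The chain rule reads

$$\mathrm{KL}(\nu\|\mu)=\operatorname{Ent}_\mu f=\mathrm{KL}(\nu W\|\mu W)+\mathbb E_\mu\operatorname{Ent}(f\mid W).\tag{1.3}$$

Thus observing $W$ and resampling from $\mu(\cdot\mid W)$ decreases relative entropy by at least the last term.

## 2 Sampling with Simultaneous Exchanges

We describe $S$ by labelled *tokens*. In a part with $k_a\le n_a/2$, tokens occupy the sites $S\cap P_a$. In any other part, they occupy $P_a\setminus S$. At most half of each part is therefore occupied.

Let $x=(x_1,\dots,x_n)$ list the token positions. Let $\mu$ be the law of $x$ when $S\sim\pi$ and the labels are uniform within each part.

> **Algorithm 1: One step of the simultaneous exchange chain, with rate $\theta$**
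>
> 1. Label the tokens uniformly at random within each part.
> 2. Each token $i$ independently proposes a uniform site $t_i$ in its part.
> 3. Select each token independently with probability $\theta$. Set $Y_i=\{x_i,t_i\}$ if $i$ is selected, and $Y_i=\{x_i\}$ otherwise.
> 4. Draw $x'$ from $\mu$ conditioned on $x'_i\in Y_i$ for all $i$, and return the corresponding set.

An unordered pair $Y_i$ is equally likely to be generated from either of its elements. So line 4 samples from the posterior $\mu(\cdot\mid Y)$, and $\pi$ is stationary.

**Theorem 1.** *Let $\pi$ be $\gamma$-independent, let $0<\theta\le1/2$, and put $\lambda=\theta/(16K\ell^2)$. From any initial set, the law $\nu_t$ after $t$ steps satisfies*

$$\mathrm{KL}(\nu_t\|\pi)\le N\ell\,e^{-\lambda^\gamma t}+N^2\ell\,\lambda^{-\gamma}e^{-\ell}.$$

The proof is in Appendix A.

**Efficient implementation.** Line 4 makes about $\theta n$ dependent binary decisions. The next theorem, our main technical result, carries them all out together.

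**Theorem 2.** *There is a rate $\theta_0=(b\kappa\ell)^{-O(1)}$ with the following property. For every real $\beta$, every current set and every $\theta\le\theta_0$, one step of Algorithm 1 can be simulated with total variation error $O(b\ell N^2e^{-\ell})$. The simulation uses $(b\kappa\ell)^{O(1)}$ products and $N(b\kappa\ell)^{O(1)}$ expected operations.*

The proof, in Appendix B, has three stages.

1. The weights in line 4 are powers of principal minors of a single matrix. On the selected sites, this matrix is block diagonal with small blocks, up to a remainder of small operator norm.
2. The remainder can still change log-weights by an amount nearly linear in $N$, so it cannot be discarded. We represent its effect by $\ell$ Gaussian fields.
3. One further Gaussian variable makes the blocks conditionally independent. The resulting inner Gibbs sampler converges in $O(\ell)$ rounds.

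**Corollary 3.** *A $\gamma$-independent distribution of the form (1.1) can be sampled within total variation distance $\varepsilon$ using*

$$\mathsf T=\big(2\gamma b\kappa^b\log(N/\varepsilon)\big)^{O(\gamma)}$$

*products and $N\mathsf T$ expected operations.*

*Proof.* Take $\ell=\lceil c_0\gamma^2b\log(b\kappa N/\varepsilon)\rceil$ for a large absolute constant $c_0$, and take $\theta=\theta_0$. Then

$$\gamma\log(1/\lambda)=O\big(\gamma(b\log\kappa+\log b+\log\ell)\big)\le\ell/4.$$

Run $t=\lceil\ell\lambda^{-\gamma}\rceil$ steps. By Theorem 1 and Pinsker's inequality, the ideal chain is within $\varepsilon/2$ of $\pi$. By Theorem 2, the simulation errors sum to $O(b\ell^2N^2e^{-3\ell/4})\le\varepsilon/2$. ∎

## 3 Sampling from Constrained and Tempered DPPs

It remains to verify (1.2). In Theorem 4, Corollary 5 and Theorem 6, the expected number of other operations is at most $N$ times the stated bound on products.

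### 3.1 Partition Constraints

**Theorem 4.** *Let $\beta=1$. For every partition and all quotas, $\pi$ is $\lceil2\sqrt\kappa\rceil$-independent. Consequently, it can be sampled within distance $\varepsilon$ using $(\kappa\log(N/\varepsilon))^{O(\sqrt\kappa)}$ products.*

*Proof.* In this proof, $\pi$ in an angle denotes the usual constant. Put $\alpha=2\arctan\kappa^{-1/2}$ and $g(z)=\sum_{S\in\mathcal C}\det(L_S)\prod_{e\in S}z_e$. We first show that $g(z)\ne0$ whenever all $z_e=r_ee^{i\vartheta_e}$ have $r_e>0$ and $|\vartheta_e|<\alpha$. The argument is in the spirit of the theory of mixed determinants [8].

Let $A=\operatorname{diag}(z)^{1/2}L\operatorname{diag}(z)^{1/2}$. Its Hermitian part is $D_1LD_1-D_2LD_2$, where

$$D_1=\operatorname{diag}\big(\sqrt{r_e}\cos(\vartheta_e/2)\big),\qquad D_2=\operatorname{diag}\big(\sqrt{r_e}\sin(\vartheta_e/2)\big).$$

This is at least $D_1^2-\kappa D_2^2\succ0$. Let $I_a$ be the coordinate projection onto $P_a$. For some $\delta>0$, the polynomial $\det(A+\sum_at_aI_a)$ therefore has no zeros in the region $\operatorname{Re}t_a>-\delta$.

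If a polynomial is zero-free on a product of open half-planes, each partial derivative is either zero-free there or identically zero [25, Lemma 2.4]. Apply $\prod_a\partial_{t_a}^{n_a-k_a}$. The result is not identically zero, because $\prod_at_a^{n_a}$ has coefficient one in the original polynomial. Its value at $t=0$ is a positive multiple of $g(z)$. Hence $g(z)\ne0$.

We deduce (1.2) as in [1]. Absorb the field $h$ into $g$, which preserves the sector. Fix $e$ with $0<p_e<1$, and write $g=g_0+z_eg_1$. By Hurwitz's theorem, $g_0$ and $g_1$ are zero-free on the sector. Since $g$ is also zero-free, $|\arg(g_0/g_1)|\le\pi-\alpha$ there.

For arbitrary signs $s_{e'}$, substitute $z_{e'}=\exp(s_{e'}w)$. Then $\log(g_0/g_1)$ maps the strip $|\operatorname{Im}w|<\alpha$ into the strip of half-width $\pi-\alpha$, and it is real at zero. The Schwarz–Pick lemma bounds its derivative at zero by $(\pi-\alpha)/\alpha$. Maximizing over the signs gives

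$$\sum_{e'\ne e}\big|\Pr(e'\in S\mid e\notin S)-\Pr(e'\in S\mid e\in S)\big|\le\frac\pi\alpha-1.$$

So row $e$ of the covariance matrix has absolute sum at most $(\pi/\alpha)p_e(1-p_e)$. Rows with $p_e\in\{0,1\}$ vanish. Diagonal dominance gives (1.2), because $\arctan u\ge\pi u/4$ on $[0,1]$ implies $\pi/\alpha\le2\sqrt\kappa$. Now apply Corollary 3. ∎

**Corollary 5.** *Let $L'$ and $L''$ be symmetric with spectra in $[\kappa^{-1/2},\kappa^{1/2}]$. The law proportional to $\det(L'_S)\det(L''_S)$ on $2^V$ can be sampled within distance $\varepsilon$ using $(\kappa\log(N/\varepsilon))^{O(\sqrt\kappa)}$ products with $L'$ and $L''$.*

*Proof.* Jacobi's identity gives $\det L''_S=\det L''\cdot\det((L'')^{-1})_{V\setminus S}$. Use the kernel $L'\oplus(L'')^{-1}$ on two copies of $V$. The two copies of each element form a part with quota one.

Replace $(L'')^{-1}$ by a polynomial in $L''$ of degree $O(\kappa\log(N/\varepsilon))$ and relative error $\varepsilon/(8N)$. This changes the law by at most $\varepsilon/2$ and leaves the condition number at most $2\kappa$. Apply Theorem 4. ∎

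### 3.2 Tempered DPPs

**Theorem 6.** *Let $0\le\beta\le1$, and let $L$ be symmetric with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. The law proportional to $\det(L_S)^\beta$, either on all subsets or on subsets of size $k$, can be sampled within distance $\varepsilon$ using $\mathrm{poly}(\kappa,\log(N/\varepsilon))$ products.*

*Proof.* For $0\le\beta\le1$, the polynomial $\sum_{|S|=k}\det(L_S)^\beta z^S$ is log-concave on the positive orthant [3, Theorem 1.7].

The sum over all $S$ is log-concave too (see also [11]). To see this, apply the fixed-size statement to $L\oplus I_{2j}$ with size $j$, and set the new variables to one. Then divide by $\binom{2j}{j}$ and let $j\to\infty$.

In both cases, log-concavity says that $\operatorname{Cov}(\mathbf 1_S)\preceq\operatorname{diag}(p)$ under every field. By Jacobi's identity, the complement of $S$ has a law of the same kind. Hence also $\operatorname{Cov}(\mathbf 1_S)\preceq\operatorname{diag}(1-p)$. Splitting $u_e=(1-p_e)u_e+p_eu_e$ gives

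$$\operatorname{Var}\langle u,\mathbf 1_S\rangle\le2\sum_e\big[p_e(1-p_e)^2+(1-p_e)p_e^2\big]u_e^2=2\sum_ep_e(1-p_e)u_e^2.$$

So the fixed-size law is $2$-independent. The unconstrained law takes the form (1.1) with kernel $L\oplus I_N$ and parts of size two, as in Corollary 5. Since $(u-u')^2\le2u^2+2u'^2$, this representation is $4$-independent. Apply Corollary 3. ∎

### 3.3 The Gibbs Exchange Sampler

The exchange sampler stays put with probability $1/2$. Otherwise it picks a uniform $e\in S$ and a uniform $e'\notin S$ in the same part, if one exists. It then moves to $S'=S-e+e'$ with probability $\pi(S')/(\pi(S)+\pi(S'))$. For a single part or unit quotas, this is Algorithm 2 of [16].

**Theorem 7.** *If $\pi$ is $\gamma$-independent, then from every initial set the mixing time of the exchange sampler satisfies*

$$\tau(\varepsilon)\le k\exp\Big(O_{\beta,\kappa,\gamma}\big(\sqrt{\log(N/\varepsilon)}\big)\Big).$$

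The proof is in Appendix C.

**Remarks.** By Theorem 4, this bound applies to every partition-constrained DPP, with a constant that depends only on $\kappa$. Neither $\zeta_F$ nor the number of parts appears. No entrywise decay or sparsity of $L$ is assumed.

## 4 Discussion and Open Problems

For fixed condition number, a partition-constrained DPP can be sampled in nearly the time needed to read its kernel, although its normalizing constant is #P-hard. The results are asymptotic. The polylogarithmic factors are large, and we have not implemented the sampler or analyzed it in floating-point arithmetic.

Three questions remain. First, the exponent in Theorem 4 grows with $\sqrt\kappa$. This loss comes only from the mixing analysis, since Theorem 2 is polynomial in $\kappa$, and it may be avoidable. Second, we have not established (1.2) with a constant $\gamma$ when $0<\beta<1$ and there are many parts. Such a bound would extend the sampler to that case through Corollary 3. Third, singular kernels fall outside our method.

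## A Proof of Theorem 1

Let $\nu$ be any law on $\mathcal C$, lifted to token configurations by uniform labelling. Its density $f=d\nu/d\mu$ depends only on $S$.

Two configurations that differ in $r$ tokens have probabilities within a factor $K^r$. In particular,

$$\log(1/\mu(x))\le n\log(KN)\le N\ell\tag{A.1}$$

for every valid configuration $x$. The same bound holds after conditioning $\mu$ on an event containing $x$.

Let $Z=(Z_i)$ be the *erasure observation*. Independently for each $i$, it hides $x_i$ with probability $\lambda$ and reveals it otherwise. The first lemma is the argument of [2].

**Lemma 8.** $\mathbb E\operatorname{Ent}(f\mid Z)\ge\lambda^\gamma\operatorname{Ent}f$.

*Proof.* Let $X$ be the set of occupied sites, and let $g(z)=\mathbb E_\mu\prod_{e\in X}z_e$. Complementing coordinates preserves (1.2). Hence, under every field, $\operatorname{Cov}(\mathbf 1_X)$ is at most $\gamma$ times the diagonal matrix of marginals. Differentiating twice shows that $\log g(z^{1/\gamma})$ is concave on the positive orthant.

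Let $p_e$ and $q_e$ be the marginals of $X$ under $\mu$ and $\nu$. The tangent bound at $z=\mathbf 1$ is

$$\log g(z^{1/\gamma})\le\gamma^{-1}\sum_ep_e(z_e-1).$$

The right side vanishes at $z_e=q_e/p_e$, because $|X|$ is fixed. The variational formula for relative entropy then gives

$$\gamma\,\mathrm{KL}(\nu\|\mu)\ge\sum_eq_e\log\frac{q_e}{p_e}=\sum_i\mathrm{KL}(\nu_i\|\mu_i).$$

Here $\nu_i$ and $\mu_i$ are the laws of $x_i$, and the equality uses symmetry of the labels.

The same inequality holds after revealing any set of tokens. Indeed, conditioning $X$ to contain given sites is a limit of external fields, and the remaining labels stay symmetric.

Let $r_j$ be the expected conditional entropy of $f$ when a uniform set of $j$ tokens is hidden. Revealing one more token gives $r_j-r_{j-1}\le(\gamma/j)r_j$. If $n\ge\gamma$, it follows that $r_j\ge r_n\binom j\gamma/\binom n\gamma$. Averaging over $j\sim\mathrm{Bin}(n,\lambda)$ proves the lemma. If $n<\gamma$, all tokens are hidden with probability $\lambda^n\ge\lambda^\gamma$, which suffices. ∎

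We next compare $Z$ with the observation $Y$ of Algorithm 1. We use the elementary inequalities

$$\operatorname{Var}\sqrt f\le\operatorname{Ent}f,\qquad u\log u-u+1\le(2+\log_+u)(\sqrt u-1)^2.\tag{A.2}$$

We also use $\mathbb E(\sqrt f-1)^2\le2\operatorname{Var}\sqrt f$, valid when $\mathbb Ef=1$.

**Lemma 9.** $\mathbb E\operatorname{Ent}(f\mid Y)\ge\mathbb E\operatorname{Ent}(f\mid Z)-N^2\ell e^{-\ell}$.

*Proof.* We replace $Y_i$ by $Z_i$ one token at a time. Fix a token $i$ in part $P_a$, and put $O=(Z_{<i},Y_{>i})$. The likelihood of $O$ is constant on the configurations consistent with it. So $\mu(\cdot\mid O)$ is $\mu$ conditioned on an event involving only the other tokens.

Let $\bar\mu$ and $\bar\nu$ be the conditional laws of $x_i$ given $O$, and let $\bar f=\bar\nu/\bar\mu$.

*An upper bound on $\bar\mu$.* Given all other tokens, at least $n_a/2$ sites are available to token $i$, and their weights are within a factor $K$. Thus $\bar\mu(e)\le2K/n_a$. Applying (A.2) on each pair gives

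$$\mathbb E_{\bar\mu}\operatorname{Ent}(\bar f\mid Y_i)\ge\frac\theta{n_a}\sum_{e<e'}\frac{\bar\mu(e)\bar\mu(e')}{\bar\mu(e)+\bar\mu(e')}\Big(\sqrt{\bar f(e)}-\sqrt{\bar f(e')}\Big)^2\ge\frac\theta{4K}\operatorname{Var}_{\bar\mu}\sqrt{\bar f}.\tag{A.3}$$

*A lower bound at the true position.* Put $\Lambda=\ell(\ell+1)$. We claim that, for every true configuration $x$,

$$\Pr\big(\bar\mu(x_i)<e^{-\Lambda}\mid x\big)\le e^{-\ell}.\tag{A.4}$$

Call a sequence of distinct selected tokens $j_1,\dots,j_\ell\ne i$ a *chain* if $t_{j_1}=x_i$ and $t_{j_{r+1}}=x_{j_r}$ for all $r<\ell$. The expected number of chains is at most $(\theta/2)^\ell\le e^{-\ell}$. Suppose there is none.

Take any configuration $x'$ consistent with $O$, and move token $i$ to $x_i$. If this displaces a token $j$, then $j$ was not at its true position. So either $j$ is hidden, or it was at its proposal $t_j$. In the first case, put $j$ at the vacated site $x'_i$ and stop. In the second case, move it to $x_j$ and continue with any token displaced from there.

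The displaced tokens are distinct. The process therefore ends after moving at most $\ell+1$ tokens, in a valid configuration that is consistent with $O$ and has token $i$ at $x_i$. This map is at most $N^{2(\ell+1)}$-to-one and loses a factor of at most $K^{\ell+1}$ in weight. Hence $\bar\mu(x_i)\ge(KN^2)^{-(\ell+1)}\ge e^{-\Lambda}$, which proves (A.4).

*Comparison.* Use (A.2) at sites where $\bar f\le e^\Lambda$, and (A.1) at the other sites. Since $2+\Lambda\le2\ell^2$,

$$\operatorname{Ent}_{\bar\mu}\bar f\le4\ell^2\operatorname{Var}_{\bar\mu}\sqrt{\bar f}+N\ell\,\bar\nu\{e:\bar\mu(e)<e^{-\Lambda}\}.$$

Moreover, $\mathbb E_{\bar\mu}\operatorname{Ent}(\bar f\mid Z_i)=\lambda\operatorname{Ent}_{\bar\mu}\bar f$ and $4\ell^2\lambda=\theta/(4K)$. Average over $O$ under $\nu$, and use (A.3), (A.4) and the chain rule. This shows that the relative entropy of the observation $(O,Y_i)$ exceeds that of $(O,Z_i)$ by at most $N\ell e^{-\ell}$. Sum over $i$ and apply (1.3). ∎

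By (1.3) and the two lemmas,

$$\mathrm{KL}(\nu_{t+1}\|\pi)\le(1-\lambda^\gamma)\,\mathrm{KL}(\nu_t\|\pi)+N^2\ell e^{-\ell}.$$

The initial relative entropy is at most $N\ell$ by (A.1). Iterating proves Theorem 1. ∎

## B Proof of Theorem 2

Fix the current configuration $x$ and its set $S$. Call token $i$ *active* if $|Y_i|=2$, and let $U$ be the union of the active pairs. A choice $\xi$ of one site from each active pair is *valid* if all tokens end at distinct sites. A valid choice produces a set $S\triangle T(\xi)$ with $T(\xi)\subseteq U$.

### B.1 Splitting the Determinant

Write $\bar S=V\setminus S$. The principal pivot transform

$$G^0=\begin{pmatrix}L_S^{-1}&-L_S^{-1}L_{S\bar S}\\L_{\bar SS}L_S^{-1}&L_{\bar S}-L_{\bar SS}L_S^{-1}L_{S\bar S}\end{pmatrix}$$

satisfies Tucker's identity $\det G^0_T=\det L_{S\triangle T}/\det L_S$ [24]. Its symmetric part is block diagonal, with spectrum in $[1/\kappa,\kappa]$. Hence $\|(G^0_T)^{-1}\|\le\kappa$ for every $T$. Its skew part has norm at most $\kappa$, so $\|G^0\|\le2\kappa$.

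Replace $L_S^{-1}$ by a truncated Neumann series of degree $O(\kappa\ell)$. This gives a matrix $G$ with $\|G-G^0\|\le e^{-\ell}/\kappa$. Both $G$ and $G^\top$ can be applied exactly with $O(\kappa\ell)$ products, and

$$\|G\|\le3\kappa,\qquad \frac{G+G^\top}2\succeq\frac I{2\kappa},\qquad \left|\log\frac{\det G_T}{\det G_T^0}\right|\le2Ne^{-\ell}.\tag{B.1}$$

It therefore suffices to sample a valid $\xi$ with weight $\det(G_{T(\xi)})^\beta$.

Set $\eta=1/(5000\,b\kappa^2\ell^4)$. A *splitting* consists of a matrix $B$ and a partition of the active tokens into *clusters* $c$, such that:

- each cluster has at most $\ell$ tokens;
- the sets $U_c=\bigcup_{i\in c}Y_i$ are disjoint;
- $B_U$ is block diagonal with respect to the sets $U_c$;
- $E=G-B$ satisfies $\|E_U\|\le\eta$.

**Lemma 10.** *There is $\theta_0=(b\kappa\ell)^{-O(1)}$ such that, for $\theta\le\theta_0$, a splitting can be found with probability $1-O(N^2e^{-\ell})$ within the cost stated in Theorem 2. The expected number of returned clusters with at least $j$ tokens is at most $N(\theta/(4\theta_0))^j$.*

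*Proof.* Let $\delta=c_1\eta/\ell$ for a small absolute constant $c_1$.

*Finding the large entries.* We use a standard sketch [10, 14]. Hash $V$ into $w$ buckets and attach independent random signs. For each row of $G$ and each bucket, record the signed sum of the entries. For each binary digit of the column index, also record the signed sum over the columns in that bucket whose digit is one. A single application of $G$ yields any one of these sums for all rows.

Fix an entry $G_{ee'}$. The other entries contribute a term of second moment at most $9\kappa^2/w$ to each sum for its bucket. For a suitable $w=O(\kappa^2\ell/\delta^2)$, all these terms are smaller than $\delta/3$ in absolute value with probability at least $3/4$. In that event, the bucket sum estimates $G_{ee'}$ within $\delta/3$. If also $|G_{ee'}|\ge\delta$, comparing the absolute digit sums with $\delta/2$ identifies $e'$.

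Repeat $O(\ell)$ times and take median estimates for the identified candidates. Let $B$ retain the estimates of absolute value at least $2\delta/3$. With probability $1-O(N^2e^{-\ell})$, all entries of $E=G-B$ have absolute value at most $\delta$, and $B$ is supported where $|G_{ee'}|\ge\delta/3$. Then $B$ has at most $D=81\kappa^2/\delta^2$ nonzero entries in each row and column, and $\|E\|\le7\kappa D$.

*Forming the clusters.* Expose all proposals $t_i$ before selecting tokens. The number of proposals at a site is binomial with mean at most $1/2$. So, except with probability $Ne^{-\ell}$, every site lies in at most $\ell$ of the pairs $\{x_i,t_i\}$. If this bound or the sparsity bound on $B$ fails, report failure.

Join two tokens if their pairs intersect or if $B$ has a nonzero entry between their pairs. This graph has degree at most $D'=2(2D+1)\ell$. Take the clusters to be the components induced by the active tokens.

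There are at most $N(eD')^j$ connected sets of $j$ tokens, and each is selected with probability $\theta^j$. Requiring $eD'\theta_0\le1/4$ gives the asserted bound on clusters. In particular, all clusters have at most $\ell$ tokens except with probability $N4^{-\ell}$.

*Bounding the remainder.* We use the following consequence of [23, Theorem 1.1], applied to the Hermitian and skew-Hermitian parts of a matrix. Let $A$ be an $n\times n$ matrix with entries bounded by $\delta$. Let $\mathcal J$ contain each index independently with probability $\theta$, and let $\ell\ge\max\{2,2\log n\}$. Then, for an absolute constant $c_2$,

$$\big(\mathbb E\|A_{\mathcal J}\|^\ell\big)^{1/\ell}\le c_2\big(\ell\delta+\sqrt{\ell\theta}\,\|A\|\big).$$

Apply this to the four matrices $(E_{x_ix_j})$, $(E_{x_it_j})$, $(E_{t_ix_j})$ and $(E_{t_it_j})$. Each has norm at most $\ell\|E\|$. The matrix $E_U$ is a submatrix of the $2\times2$ block matrix formed by their restrictions to the selected tokens. For sufficiently small $c_1$ and $\theta_0=(b\kappa\ell)^{-O(1)}$, Markov's inequality gives $\|E_U\|\le\eta$ except with probability $4e^{-\ell}$. ∎

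From now on, assume that we have a splitting. The symmetric part of $B_U$ is then at least $I/(4\kappa)$. For a valid $\xi$ and $T=T(\xi)$, let $R(\xi)$ be $B_T^{-1}$ padded with zeros to a $U\times U$ matrix. Then $\|R(\xi)\|\le4\kappa$, and

$$\det(G_T)^\beta=\Big(\prod_cw_c(\xi_c)\Big)\det\big(I+E_UR(\xi)\big)^\beta,\qquad w_c(\xi_c)=\det(B_{T\cap U_c})^\beta.\tag{B.2}$$

The set $T\cap U_c$ and the corresponding block of $R$ depend only on $\xi_c$. Validity is also a separate condition on each $\xi_c$. We give invalid choices the weight $w_c=0$.

### B.2 A Gaussian Representation

Let $q(z)=\sum_{j=0}^\ell\binom{-\beta}{j}z^j$. Since $|\binom{-\beta}{j}|\le b^j$,

$$|q(z)(1+z)^\beta-1|\le4^{-\ell}/2\qquad\text{for }|z|\le1/(4b).$$

Let $\Gamma$ be the $\ell\times\ell$ matrix with first row $\Gamma_{1j}=-\binom{-\beta}{j}(2b)^{1-j}$, subdiagonal entries $2b$, and zeros elsewhere. Then $\|\Gamma\|\le4b$ and $\det(I-z\Gamma)=q(z)$.

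Put $A=E_UR(\xi)$, so that $\|A\|\le4\kappa\eta\le1/(8b)$. Triangularizing $A$ shows that $\det(I-\Gamma\otimes A)=\prod_zq(z)$, where $z$ ranges over the eigenvalues of $A$. Consequently, up to a constant independent of $\xi$,

$$\int_{\mathbb R^{\ell|U|}}\exp\Big(-\tfrac12\|(I-\Gamma\otimes A)\phi\|^2\Big)d\phi=\det(I+A)^\beta\,e^{\pm N4^{-\ell}}.\tag{B.3}$$

Here $e^{\pm u}$ denotes a factor in $[e^{-u},e^u]$.

The Gaussian in (B.3) has covariance at most $4I$. Restricting the integral to $\|\phi\|_\infty\le\ell$ therefore removes at most a fraction $2\ell Ne^{-\ell^2/8}$ of it, uniformly in $\xi$.

Define

$$H=\Gamma\otimes E_U,\qquad s=\big(\phi,\,(I\otimes R(\xi))\phi\big),\qquad J=\begin{pmatrix}0&H\\H^\top&-H^\top H\end{pmatrix}.$$

The exponent in (B.3) equals $-\frac12\|\phi\|^2+\frac12s^\top Js$. The matrix $J$ does not depend on $\xi$, and the component $s_c$ depends only on $(\xi_c,\phi_c)$. On the truncated domain,

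$$\|s_c\|^2\le(1+16\kappa^2)\,\ell\,|U_c|\,\ell^2\le M:=34\kappa^2\ell^4.$$

Put $\sigma=16b\eta$, so that $\|J\|\le\sigma/2$. Truncating the binomial series for $(\sigma I+J)^{1/2}$ at degree $O(\ell)$ gives a symmetric matrix $Q$ with

$$\|Q^2-\sigma I-J\|\le\sigma e^{-\ell},\qquad M\|Q\|^2\le2\sigma M\le\tfrac14.\tag{B.4}$$

Define two probability measures on pairs $(\xi,\phi)$:

$$\rho_0\propto\prod_cw_c(\xi_c)\,e^{-\|\phi_c\|^2/2-\sigma\|s_c\|^2/2}\,\mathbf 1[\|\phi_c\|_\infty\le\ell],\qquad \rho\propto\rho_0\,e^{\|Qs\|^2/2}.$$

The measure $\rho_0$ is a product over clusters. Combining (B.1)–(B.4) with $\|s\|^2\le NM$ gives, for every valid choice,

$$\rho(\xi)=\mu(\xi\mid Y)\exp\big(\pm O(b\ell Ne^{-\ell})\big).\tag{B.5}$$

### B.3 The Inner Chain

> **Algorithm 2: Sampling from $\rho$**
>
> Draw $(\xi,\phi)\sim\rho_0$. Repeat the following $2\ell$ times, then return $\xi$.
>
> 1. Draw $y\sim\mathcal N(Qs,I)$.
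> 2. Draw $(\xi,\phi)$ from the product measure $\rho_y\propto\rho_0\,e^{\langle Qy,s\rangle}$.

This is Gibbs sampling for the joint density proportional to $\rho_0\exp(\langle Qy,s\rangle-\|y\|^2/2)$. The $(\xi,\phi)$-marginal of that density is $\rho$.

**Lemma 11.** *Let $f(\xi,\phi)\ge0$ have finite entropy, and put $u(y)=\mathbb E[f\mid y]$. Then*

$$\operatorname{Ent}u\le\tfrac14\operatorname{Ent}_\rho f,\qquad \operatorname{Ent}_\rho f\le\tfrac43\,\mathbb E\operatorname{Ent}(f\mid y).$$

*Proof.* Under every linear tilt of $\rho_0$ in $s$, the vectors $s_c$ are independent and satisfy $\|s_c\|^2\le M$. Hence $\operatorname{Cov}(s)\preceq MI$ under every such tilt.

By (B.4), the negative log-density of $y$ has Hessian $I-Q\operatorname{Cov}(s\mid y)Q\succeq\frac34I$. The Bakry–Émery criterion [5] gives

$$\operatorname{Ent}u\le\tfrac23\,\mathbb E\frac{\|\nabla u\|^2}{u}.$$

The covariance bound also makes $s$ subgaussian with variance proxy $M$ under each $\rho_y$. By the variational formula for relative entropy, every probability measure $\rho'$ satisfies

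$$\|\mathbb E_{\rho'}s-\mathbb E_{\rho_y}s\|^2\le2M\,\mathrm{KL}(\rho'\|\rho_y).$$

Take $\rho'=f\rho_y/u(y)$. Since $\nabla u=u\,Q(\mathbb E_{\rho'}s-\mathbb E_{\rho_y}s)$, we obtain

$$\frac{\|\nabla u\|^2}{u}\le2M\|Q\|^2\operatorname{Ent}(f\mid y)\le\tfrac12\operatorname{Ent}(f\mid y).$$

Thus $\operatorname{Ent}u\le\frac13\mathbb E\operatorname{Ent}(f\mid y)$. Both claims follow from (1.3). ∎

*Accuracy.* Initially, $\mathrm{KL}(\rho_0\|\rho)\le\sup\|Qs\|^2/2\le N/8$. By Lemma 11, each round divides the relative entropy by at least four. So the output is within $\sqrt N\,4^{-\ell}$ of $\rho$ in total variation. Together with (B.5) and Lemma 10, this gives the error stated in Theorem 2.

*Cost.* Applying $Q$ takes $O(\ell^2)$ applications of $E_U$ or $E_U^\top$. Each of these takes $O(\kappa\ell)$ products and one multiplication by the sparse matrix $B$ or its transpose.

To sample one cluster from $\rho_y$, first omit the factor $e^{-\sigma\|s_c\|^2/2}$. For fixed $\xi_c$, the vector $s_c$ is linear in $\phi_c$, so the coordinates of $\phi_c$ are then independent truncated Gaussians. Enumerate the at most $2^{|c|}$ valid choices, compute their total masses, and sample $(\xi_c,\phi_c)$. Accept with probability $e^{-\sigma\|s_c\|^2/2}\ge e^{-1/16}$, and otherwise repeat.

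This takes $2^{|c|}\ell^{O(1)}$ expected operations. By Lemma 10, $\mathbb E\sum_c2^{|c|}=O(N)$.

Finally, the simulation stays at $S$ if Lemma 10 reports failure, if a cluster has more than $\ell$ tokens, or if the symmetric part of a block of $B_U$ is not at least $I/(4\kappa)$. These checks ensure that the cost bounds hold even when the bound on $\|E_U\|$ fails. This proves Theorem 2. ∎

## C Proof of Theorem 7

Constants in this appendix may depend on $\beta$, $\kappa$ and $\gamma$. Take $\ell=\lceil c_3\log(N/\varepsilon)\rceil$ with $c_3$ large, and take $\theta=\theta_0e^{-\sqrt\ell}$. Let $f=d\nu/d\mu$ be as in Appendix A.

Call $Y$ *good* if, for some configuration consistent with it, there is a splitting whose clusters have at most $j=\lceil\sqrt\ell\rceil$ tokens. By Lemma 10, from every configuration $Y$ is good with probability $1-O(N^2e^{-\ell})$.

**Factorization over clusters.** Fix a good $Y$ and such a splitting. Apply Lemma 11, and then tensorize entropy under the product measure $\rho_y$. Removing conditioning can only increase expected conditional entropy, so

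$$\operatorname{Ent}_\rho f\le\tfrac43\sum_c\mathbb E_\rho\operatorname{Ent}(f\mid\xi_{-c}).$$

Entropy has the representation $\operatorname{Ent}f=\inf_{v>0}\mathbb E[f\log(f/v)-f+v]$, whose integrand is nonnegative. Hence the pointwise estimate (B.5) transfers this inequality to $\mu(\cdot\mid Y)$, with constant $2$.

**Factorization within a cluster.** Fix $\xi_{-c}$. Each valid choice of $\xi_c$ has conditional probability at least $\omega=(2K)^{-j}$.

Suppose two valid choices give different sets. Then some site is occupied in the second choice and vacant in the first. Starting from the first choice, move to that site the token that occupies it in the second. This move is valid and reduces the number of disagreeing tokens. So at most $j$ such moves reach the same set as the second choice, and hence the same value of $f$.

Let $d$ be the largest change of $\sqrt f$ across a single valid move. The oscillation of $\sqrt f$ is at most $jd$. By (A.2), the conditional entropy of $f$ is at most $2(2+\log(1/\omega))j^2d^2$. On the other hand, a move attaining $d$ contributes at least $\omega d^2/2$ to the sum of the expected single-token conditional entropies.

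Combining the two factorizations, every good $Y$ satisfies

$$\operatorname{Ent}(f\mid Y)\le A\sum_i\mathbb E\big[\operatorname{Ent}(f\mid x_{-i},Y_i)\,\big|\,Y\big],\qquad A=e^{O(\sqrt\ell)}.$$

**Comparison with single exchanges.** By (A.1), observations that are not good contribute $O(N^3\ell e^{-\ell})$ to $\mathbb E\operatorname{Ent}(f\mid Y)$. Lemmas 8 and 9 therefore give

$$\lambda^\gamma\operatorname{Ent}f\le A\theta\sum_{\{S,S'\}}\frac{\pi(S)+\pi(S')}{n_a}\operatorname{Ent}\big(f\mid\{S,S'\}\big)+O(N^3\ell e^{-\ell}).$$

The sum runs over pairs that differ by one exchange, and $P_a$ is the part containing that exchange.

The exchange sampler selects such a pair from either endpoint with probability $1/(2k(n_a-k_a))\ge1/(2kn_a)$, and then resamples within the pair. By (1.3), one step decreases relative entropy by at least

$$\frac{\lambda^\gamma\operatorname{Ent}f-O(N^3\ell e^{-\ell})}{2kA}.$$

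After $\lceil2kA\ell\lambda^{-\gamma}\rceil=k\,e^{O(\sqrt\ell)}$ steps, the relative entropy is $O(N^3\ell\lambda^{-\gamma}e^{-\ell})\le\varepsilon^2$. Pinsker's inequality completes the proof. ∎
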